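\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wt}[1]{\widetilde{#1}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\title{The cost of an unknown clock\\ in subordinated Wright-Fisher priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharp limits are established for posterior simulation and inference under a stationary Wright-Fisher prior time-changed by an inverse subordinator. The Laplace exponent $\psi$ is assumed to have scaling indices in $(0,1)$, and the data are $n$ categorical observations drawn from the model at equally spaced times in $[0,1]$. Let $b_n$ solve $b=\psi(n/b)$, so that $b_n\asymp n^{\alpha/(1+\alpha)}$ in the $\alpha$-stable case. A sampler that approximates the posterior of the clock by selecting among independent prior draws needs $e^{cb_n}$ draws, and $e^{Cb_n}$ suffice. With two types, an exact sampler of this kind has expected cost at least $e^{cn}$ for most data sets, so the exponential cost of the rejection sampler of Judd and Span\`o cannot be removed within this class. The optimal integrated error for the signal is of order $(b_n/n)^{1/2}$. The elapsed operational time cannot be recovered faster than $b_n^{-1/2}$, and the posterior attains this rate when the vertices of the simplex are inaccessible. The two rates then multiply to $n^{-1/2}$ for every such clock.
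\end{abstract}

\section{Introduction}

A Wright-Fisher (WF) diffusion $X$ with mutation parameter $\theta\in(0,\infty)^K$, $K\geq2$, moves in the simplex $\Delta_K$ and is reversible for the Dirichlet law $\D_\theta$. As a prior for proportions that change over time, it leads to computable filters \cite{PR14,KPR21}. Judd and Span\`o \cite{JS26} give this prior a long memory by running it on an independent random clock
$$R(t)=\inf\{u\geq0:S(u)>t\},$$
the inverse of a subordinator $S$. We consider their subordinated Wright-Fisher (sWF) model with one observation at each of $n$ times:
\begin{equation}\label{model}
\begin{aligned}
Y_i\mid \wt X&\overset{\rm ind}{\sim}{\rm Categorical}\big(\wt X(i/n)\big),\qquad i=1,\ldots,n,\\
\wt X&=X\circ R,\qquad X\sim{\rm WF}(\theta),\qquad X(0)\sim\D_\theta .
\end{aligned}
\end{equation}
In \cite[Section 5.3]{JS26} the posterior laws of the signal $\wt X$ and of the clock $R$ are derived, and an exact sampler is given for the latter. The cost of that sampler and the accuracy of the two posteriors are not studied there.

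This paper determines how far the sampler can be improved while keeping prior draws as proposals, and how much any method can learn about $\wt X$ and $R$. Throughout, the Laplace exponent $\psi$ of $S$ satisfies the scaling condition \eqref{A} below, and probabilities refer to the joint law \eqref{model}. The answers involve one sequence, the root $b_n$ of $b=\psi(n/b)$, rounded up. It is the order of the mutual information between clock and data (Proposition \ref{prop info}).

\subsubsection*{Sampling the posterior clock}

Algorithm 4 of \cite{JS26} draws a clock from the prior and accepts it with probability equal to its likelihood. Under \eqref{model} it uses $K^n$ draws on average. Its authors anticipate better algorithms, with a complexity similar to that of simulating the prior.

We consider every procedure that inspects independent prior draws and returns one of them. To approximate the posterior to a fixed accuracy in total variation, $\exp\{\Theta(b_n)\}$ draws are necessary and sufficient (Proposition \ref{prop approx}). If the output must be exact and $K=2$, the expected number is $\exp\{\Theta(n)\}$ for most data sets (Proposition \ref{prop exact}). General links between such sample sizes and divergences are known \cite{CD18,BP23}. The task here is to find the size of those divergences for a clock that is seen only through a hidden diffusion and categorical noise.

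\subsubsection*{Learning the signal and the clock}

For WF hidden Markov models with a known clock, Malgieri, Ascolani, Giordano and Ruggiero \cite{MAGR26} obtain posterior concentration and Bernstein-von Mises limits when large samples are taken at finitely many fixed times. With dense sampling, recovering $R(1)$ amounts to estimating a weighted quadratic variation from noisy data. For regular, absolutely continuous clocks the optimal rate in that problem is $n^{-1/4}$ \cite{GJ01,JLMPV09,Reiss11}; see \cite{Bull14} for estimation of the speed of such a clock. Those results do not cover $R$, which is constant on a family of intervals of full Lebesgue measure.

We show that the optimal integrated error for the signal is of order $(b_n/n)^{1/2}$, and that no estimator of $R(1)$ has error of smaller order than $b_n^{-1/2}$. The posterior attains the second rate if $X$ cannot reach a vertex of $\Delta_K$ (Propositions \ref{prop signal} and \ref{prop clock}). There are no logarithmic gaps. A clock that rests more therefore makes the signal easier to learn and the clock harder to learn, by the same factor:
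\begin{center}
\begin{tabular}{lccc}
\hline
 & under \eqref{A} & $\psi(\lambda)\asymp\lambda^\alpha$ & inverse Gaussian\\
\hline
$\log$ of draws, fixed accuracy & $b_n$ & $n^{\alpha/(1+\alpha)}$ & $n^{1/3}$\\
error for the signal & $(b_n/n)^{1/2}$ & $n^{-1/(2+2\alpha)}$ & $n^{-1/3}$\\
error for $R(1)$ (vertices inaccessible) & $b_n^{-1/2}$ & $n^{-\alpha/(2+2\alpha)}$ & $n^{-1/6}$\\
\hline
\end{tabular}
\end{center}
To our knowledge these bounds are new, although exponents of a similar form occur in small deviation problems for fractal measures \cite{LLS06}. The proofs borrow the bound on Bayesian predictive risk by a mixture code \cite{YB99}, the averaging of noisy increments over subgrids \cite{ZMA05,JLMPV09}, and the Kolmogorov-Rogozin inequality \cite{Rog61}.

\subsection{Structure of the paper}
Section \ref{sec setting} fixes the assumptions. Section \ref{sec info} measures the information in the data. Sections \ref{sec sampling} and \ref{sec contraction} treat posterior simulation and posterior contraction. All proofs are in the Appendix.

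\section{Subordinated Wright-Fisher priors}\label{sec setting}

We write $\|\cdot\|$ for the Euclidean norm, $|\theta|=\sum_l\theta_l$ and $d=K-1$. The letters $c,C$ denote positive constants that do not depend on $n$, and $f\asymp g$ means $cg\leq f\leq Cg$.

\subsection{The diffusion}
The generator of $X$ is
$$\frac12\sum_{l}(\theta_l-|\theta|x_l)\partial_l+\frac12\sum_{l,l'}x_l(\delta_{ll'}-x_{l'})\partial_l\partial_{l'} .$$
Let $Z$ be the death process that starts from infinity and jumps from $j$ to $j-1$ at rate $\lambda_j=j(j+|\theta|-1)/2$. With $\mathcal M$ the multinomial law, the transition density of $X$ is \cite{EG93}
\begin{equation}\label{tf}
p_u(x,y)=\sum_{m\geq0}\Prb(Z(u)=m)\sum_{k_1+\cdots+k_K=m}\mathcal M(\boldsymbol k;m,x)\,\D_{\theta+\boldsymbol k}(y).
\end{equation}

\subsection{The clock}
The subordinator $S$ is independent of $X$, with $\E e^{-\lambda S(u)}=e^{-u\psi(\lambda)}$, L\'evy measure $\pi$ and tail $\bar\pi(s)=\pi(s,\infty)$. We assume throughout that, for some $0<\alpha_1\leq\alpha_2<1$,
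\begin{equation}\label{A}
c\,a^{\alpha_1}\leq\frac{\psi(a\lambda)}{\psi(\lambda)}\leq C\,a^{\alpha_2},\qquad a,\lambda\geq1.\tag{A}
\end{equation}
Then $S$ has no drift, $\pi$ is infinite and $R$ is continuous. Condition \eqref{A} holds whenever $\psi$ is regularly varying at infinity with index in $(0,1)$, as it is for stable, tempered stable and inverse Gaussian subordinators. It excludes Poisson and Gamma subordinators.

\begin{defn}
The \emph{resolution} $b_n$ is the least positive integer $b$ such that $b\geq\psi(n/b)$.
\end{defn}

To interpret $b_n$, cut the data into blocks of $b$ observations. A block mean has sampling variance of order $1/b$. On a block where the clock moves, the squared displacement of the signal is typically of order $1/\psi(n/b)$. The two agree at $b=b_n$.

\subsection{Posterior distributions}
Identify each $Y_i$ with a unit coordinate vector. Put $Y=Y_{1:n}$, $x_i=\wt X(i/n)$ and $R_{1:n}=(R(i/n))_{i\leq n}$. Let $G_n$ be the law of $R_{1:n}$, let $m(y\mid r)=\E\prod_i y_i\cdot X(r_i)$ be the likelihood of a clock $r$, and let $m(y)=\Prb(Y=y)$. The posterior of the clock is
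$$G_n^*(\dif r\mid Y)=W(r)\,G_n(\dif r),\qquad W(r)=\frac{m(Y\mid r)}{m(Y)} .$$
The predictive means of the filter are $\hat x_i=\E[x_i\mid Y_{1:i-1}]$.

\section{Information in the data}\label{sec info}

Write $I(\cdot\,;\cdot)$ for mutual information, and set
$$I_n:=I\big((X,S);Y\big)=\sum_{i=1}^n\E\,\KL(x_i\,\|\,\hat x_i).$$

\begin{prop}\label{prop info}
Assume \eqref{A}. For every $\theta$ and all large $n$,
$$c\,b_n\leq I(R_{1:n};Y)\leq I_n\leq C\,b_n .$$
\end{prop}

The clock thus accounts for a fixed fraction of all that the data reveal. The upper bound comes from coding the signal with $O(b_n)$ bits. For the lower bound, the filter is used to build from $Y$ a set of $O(b_n)$ short intervals. The true clock advances by a fixed amount on this set with high probability, whereas an independent clock does so with probability at most $e^{-cb_n}$.

\section{Simulation from the posterior}\label{sec sampling}

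\begin{defn}
A \emph{selection sampler} is given $Y$, auxiliary randomness, and an i.i.d.\ sequence $R^{(1)},R^{(2)},\ldots\sim G_n$ independent of both. It inspects the draws in order until an almost surely finite stopping time $T$, and returns one of $R^{(1)},\ldots,R^{(T)}$. Its \emph{error} is the total variation distance between $G_n^*(\cdot\mid Y)$ and the law of the output given $Y$, averaged over $Y$. It is \emph{exact} if the error is zero.
\end{defn}

No limit is placed on the computation used to stop and to select. Algorithm 4 of \cite{JS26} is an exact selection sampler. It accepts each draw with probability $m(Y)$, so $\E T=\E[1/m(Y)]=K^n$. Another example is standard importance resampling.

\begin{algorithm}[H]
\caption{Importance resampling of the clock}\label{alg sir}
\begin{algorithmic}[1]
\State Draw $R^{(1)},\ldots,R^{(N)}$ independently from $G_n$.
\State \Return $R^{(k)}$ with probability proportional to $m(Y\mid R^{(k)})$.
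\end{algorithmic}
\end{algorithm}

\subsection{Approximate samplers}

\begin{prop}\label{prop approx}
Assume \eqref{A}. For every $\theta$ and $\varepsilon>0$ there are $c,C>0$ such that, for all large $n$:
\begin{itemize}
\item[(i)] every selection sampler with error $\gamma$ satisfies $\Prb(T\leq e^{cb_n})\leq\gamma+\varepsilon$;
\item[(ii)] Algorithm \ref{alg sir} with $N\geq e^{Cb_n}$ has error at most $\varepsilon$.
\end{itemize}
\end{prop}

Under \eqref{A}, $b_n$ grows at least like a power of $n$. Hence the error of a selection sampler with polynomially many draws tends to one.

\subsection{Exact samplers}
An exact sampler must also give the correct weight to clocks that overfit the data. This raises the cost from stretched exponential to exponential.

\begin{prop}\label{prop exact}
Assume \eqref{A} and $K=2$. For every $\theta$ and $\varepsilon>0$ there is $c>0$ such that, for all large $n$, every exact selection sampler satisfies
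$$\Prb\big(\E[T\mid Y]\geq e^{cn}\big)\geq1-\varepsilon .$$
\end{prop}

\begin{rmk}
For two types, then, an exact selection sampler can improve on Algorithm 4 of \cite{JS26} at most in the constant in the exponent. We do not know whether this remains true for $K\geq3$. Neither proposition restricts MCMC or sequential methods, which modify their proposals using the data.
\end{rmk}

\section{Posterior contraction}\label{sec contraction}

\subsection{The signal}

\begin{prop}\label{prop signal}
Assume \eqref{A}. For every $\theta$, as $n\to\infty$,
$$\E\int_0^1\big\|\wt X(t)-\E[\wt X(t)\mid Y]\big\|^2\dif t\asymp\frac{b_n}{n}.$$
The lower bound persists if the whole clock is known. The upper bound is already attained by the predictive means $\hat x_{\lceil nt\rceil}$.
\end{prop}

\subsection{The clock}

\begin{prop}\label{prop clock}
Assume \eqref{A} and let $\varepsilon>0$.
\begin{itemize}
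\item[(i)] For every $\theta$ there is $\gamma>0$ such that
$$\limsup_{n\to\infty}\ \sup_{\widehat R}\ \Prb\big(|\widehat R-R(1)|\leq\gamma\, b_n^{-1/2}\big)\leq\varepsilon,$$
where the supremum is over all estimators based on $Y$, possibly randomised.
\item[(ii)] Suppose that $|\theta|-\theta_l\geq1$ for every $l$. Let $R^*$ be drawn from the posterior of $R(1)$, independently of $R$ given $Y$. There is $M<\infty$ such that
$$\limsup_{n\to\infty}\Prb\big(|R^*-R(1)|>M\,b_n^{-1/2}\big)\leq\varepsilon .$$
\end{itemize}
\end{prop}

\begin{rmk}
The condition in (ii) says that $X$ never reaches a vertex. It holds for the uniform prior, and for Jeffreys' prior when $K\geq3$. We do not prove the upper bound without it.
\end{rmk}

\begin{rmk}
Part (ii) rests on an explicit estimator. If $F(x)=\sum_l(1-x_l)\log(1-x_l)$, then away from the vertices It\^o's formula gives
$$\tfrac12R(1)=F(\wt X(1))-F(\wt X(0))-\int_0^1\nabla F(\wt X)\cdot\dif\wt X .$$
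We estimate the increments of $\wt X$ by block means of the data, and the integrand by the filter. Using block means for the integrand too would multiply our bound on the noise variance by $n/b_n^2\to\infty$, because they keep fluctuating while the clock rests.
\end{rmk}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
\renewcommand{\thesection}{A-\arabic{section}}
\renewcommand{\thelem}{A-\arabic{lem}}

\section{Auxiliary results}

Put
$$b=b_n,\qquad \delta=1/b,\qquad h=b/n,\qquad t_j=jh,\qquad \omega(s)=1/\psi(1/s).$$
Since $\psi$ is unbounded, $b\to\infty$. From $b-1<\psi(n/(b-1))$ we get $h\to0$, and concavity of $\psi$ gives $(b-1)^2/b\leq\psi(1/h)\leq b$. Together with \eqref{A}, this yields
\begin{equation}\label{scale}
\omega(h)\asymp\delta,\qquad c\,(t/s)^{\alpha_1}\leq\frac{\omega(t)}{\omega(s)}\leq C\,(t/s)^{\alpha_2}\quad(0<s\leq t\leq8).
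\end{equation}
We take $n$ large, and constants may depend on parameters fixed earlier in a proof. The observations are continued to all $i\geq1$, each $Y_i$ being a function of $x_i$ and of an independent uniform variable $V_i$. An interval is \emph{active} if $R$ is not constant on it. We also write
$$U(v)=\E R(v),\qquad R(B)=\int_B\dif R=\int_0^\infty 1_B(S(u))\dif u,$$
and $\Delta^\rho=\{x\in\Delta_K:\min_lx_l\geq\rho\}$.

\begin{lem}\label{lem clock}
There is $w_0\in(0,1]$ such that the following hold.
\begin{itemize}
\item[(a)] For all $u,v>0$ we have $U(v)\asymp\omega(v)$, $\int_0^v\bar\pi\asymp v/\omega(v)$ and $\Prb(S(u)>v)\leq Cu/\omega(v)$. For $v\leq w_0$ we have $\bar\pi(v)\asymp1/\omega(v)$.
\item[(b)] Let $\F_s$ be generated by $X$, by $(V_i)$, and by $S$ stopped at $R(s)$. The increment $A=R(s+v)-R(s)$ satisfies $\E[A\mid\F_s]\leq C\omega(v)$ and $\E A^2\leq C\omega(v)\E A$.
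\item[(c)] In any fixed family of non-overlapping intervals of length $v\leq2$ in $[0,4]$, the expected number of active intervals is at most $C/\omega(v)$.
\item[(d)] Let $S^w$ be $S$ with its jumps larger than $w\leq w_0$ removed. If $u\geq\kappa\,\omega(w)$, then $S^w(u)$ and $S(u)$ have densities bounded by $C_\kappa/w$.
\item[(e)] Let $B_1,\ldots,B_L\subset[0,1]$ be Borel sets of measure at most $v\leq w_0$, each lying to the left of the next. Then $\E\exp\{c\,R(B_1\cup\dots\cup B_L)/\omega(v)\}\leq2^L$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The first two estimates hold for every driftless subordinator \cite[Proposition III.1]{Ber96}. Put $g(v)=\int_0^v\bar\pi$. The third follows from $v\Prb(S(u)>v)\leq\E[S(u)\wedge v]\leq ug(v)$. Since $\alpha_2<1$, there is $a>1$ with $g(av)\geq2g(v)$ for small $v$. Then $v\bar\pi(v)\leq g(v)\leq g(av)-g(v)\leq av\bar\pi(v)$.

(b) By the strong Markov property of $S$ at $R(s)$, we have $A=R'(v')$. Here $R'$ is a copy of $R$ independent of $\F_s$, and $v'=(s+v-S(R(s)))^+\leq v$. This gives the first bound. Next, $\Prb(S(u+u')\leq t)\leq\Prb(S(u)\leq t)\Prb(S(u')\leq t)$, and integrating over $u,u'$ gives $\E R(t)^2\leq2U(t)^2$. Hence $\E[A^2\mid\F_s]\leq2U(v)\E[A\mid\F_s]$.

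(c) If $[s,s+v]$ is active, then $S(R(s))\leq s+v$. The representation in (b) therefore gives
$$\E[R(s+2v)-R(s)]\geq U(v)\,\Prb([s,s+v]\text{ is active}).$$
The left-hand sides sum to at most $2U(6)$.

(d) By (a) and \eqref{scale}, there is $a\in(0,1)$ with $\bar\pi(av)\geq2\bar\pi(v)$ for $v\leq w_0$. For $|\xi|\geq1/w$, keeping only the jumps in $(a/|\xi|,1/|\xi|]$ gives
$$\int_{(0,w]}(1-\cos\xi s)\,\pi(\dif s)\geq c\,\bar\pi(1/|\xi|)\geq c\,\frac{(w|\xi|)^{\alpha_1}}{\omega(w)}.$$
Fourier inversion gives the bound for $S^w(u)$. Adding the independent large jumps preserves it.

(e) Fix $k$ and $z\geq0$, and put $f(u)=\Prb(z+S(u)\in B_k)$. By (d), $f(u)\leq C2^{-j}$ whenever $u\geq\omega(2^jv)$ and $2^jv\leq w_0$. Conditioning on $S(u)$, (d) also gives $f(u+\omega(w_0))\leq Cv\,\Prb(S(u)\leq1)$. Since $\alpha_2<1$,
$$\int_0^\infty f\leq\omega(v)+C\sum_{j\geq0:\,2^jv\leq w_0}2^{-j}\omega(2^{j+1}v)+CvU(1)\leq C_1\omega(v).$$
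We now use Khasminskii's argument. By the Markov property, the time spent by $z+S$ in $B_k$ has $p$-th moment at most $p!\,(C_1\omega(v))^p$. Its exponential moment of order $1/(2C_1\omega(v))$ is thus at most $2$, uniformly in $z$. Apply the strong Markov property successively at the times $R(\sup B_k)$.
\end{proof}

\begin{lem}\label{lem wf}
(a) For $x\in\Delta_K$, $u>0$ and $p=1,2$, we have $\E_x\sup_{v\leq u}\|X(v)-x\|^{2p}\leq Cu^p$, and
$$\E_x(X_l(u)-x_l)^2\leq C(x_lu+u^2),\qquad \E_x\big(\sqrt{X_l(u)}-\sqrt{x_l}\big)^2\leq Cu .$$
(b) For $x\in\Delta_K$, $y\in\Delta^\rho$ and $u\leq1$, we have $p_u(x,y)\leq C_\rho u^{-d/2}$.
\end{lem}

\begin{proof}
(a) The first bound holds because the coefficients and the state space are bounded. The second follows from It\^o's isometry and $\E_xX_l(v)\leq x_l+Cv$. For the third, bound the square by $(X_l(u)-x_l)^2/x_l$ if $x_l\geq u$, and by $X_l(u)+x_l$ otherwise.

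(b) Let $\sum_lk_l=m$. Comparing $\Gamma(\theta_l+k_l)$ with $k_l!$ gives
$$\D_{\theta+\boldsymbol k}(y)\leq C_\rho\,\mathcal M(\boldsymbol k;m,y)\,(m+1)^{|\theta|-1}\prod_l(k_l+1)^{1-\theta_l}.$$
If all $k_l\geq\rho m/2$, the polynomial factor is $O((m+1)^d)$, and $\mathcal M=O((m+1)^{-d/2})$ by Stirling's formula. Otherwise $\mathcal M\leq e^{-\rho^2m/2}$ by Hoeffding's inequality. So \eqref{tf} gives $p_u(x,y)\leq C_\rho\E(Z(u)+1)^{d/2}$.

The time $Z$ takes to reach $m\geq1$ is a sum of independent exponentials with rates $\lambda_j$, $j>m$, and $\sum_{j>m}1/\lambda_j\leq2/m$. Chernoff's bound with parameter $m^2/4\leq\lambda_{m+1}/2$ gives $\Prb(Z(u)>m)\leq e^{m-m^2u/4}$; compare \cite[Proposition 3.1]{MAGR26}. This is at most $e^{-m}$ for $m\geq8/u$, and (b) follows.
\end{proof}

The next lemma allows the signal to be frozen over $O(b)$ observations.

\begin{lem}\label{lem freeze}
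Let a random element $\Xi$ determine an integer $N$ and points $z_1,\ldots,z_N\in\Delta_K$. Given $\Xi$, let $Y'$ be $N$ independent categorical variables with means $z_i$, and let $Y^\circ$ be $N$ such variables with a fixed common mean $a\in\Delta^\rho$. Let $E$ be an event determined by $\Xi$ on which $N\leq2Mb$ and $\max_i\|z_i-a\|^2\leq M\delta$. Then, for every measurable $B$,
$$\Prb\big(E,\ (\Xi,Y')\in B\big)\leq e^{M^2/\rho}\ \Prb\big(E,\ (\Xi,Y^\circ)\in B\big)^{1/2}.$$
\end{lem}

\begin{proof}
On $E$, the likelihood ratio of $Y'$ with respect to $Y^\circ$ has conditional second moment at most $\prod_i(1+\|z_i-a\|^2/\rho)\leq e^{2M^2/\rho}$. Apply the Cauchy-Schwarz inequality.
\end{proof}

\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop info}, upper bound]
The middle inequality is data processing. Write $P(y\mid f)=\prod_{i\leq n}y_i\cdot f_i$ for a sequence $f$ in $\Delta_K$. Take countably many such sequences, with weights $w(f)$ of sum at most one, and let $Q=\sum_fw(f)P(\cdot\mid f)$. Since $\E\log(Q(Y)/m(Y))\leq0$, any choice of $f$ as a function of $(X,S)$ gives
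\begin{equation}\label{code}
I_n=\E\log\frac{P(Y\mid x)}{m(Y)}\leq\E\Big[\sum_{i\leq n}\KL(x_i\,\|\,f_i)+\log\frac1{w(f)}\Big].
\end{equation}

\emph{The code.} Let $J=\lceil n/b\rceil$, and call $(t_{j-1},t_j]$ block $j$. A code word is a list $(L_k,z_k)_{k\leq N}$, where the $L_k$ are positive integers with sum $J$ and $z_k\in\Z^K$. It splits the blocks into consecutive segments of $L_k$ blocks, and defines
$$g_0=0,\qquad g_k=g_{k-1}+z_k/\sqrt{bL_k}.$$
We keep only the words for which $g_1,\ldots,g_N$ have positive coordinates. With operations taken coordinatewise, let $f_i\propto(g_k+\sqrt\delta)^2$ on the first block of segment $k$, and $f_i\propto g_k^2$ on its other blocks. The weights
$$w=\prod_k\Big[\frac1{L_k(L_k+1)}\prod_l\frac1{3(1+|z_{kl}|)^2}\Big]$$
have sum at most one.

Given $(X,S)$, start a segment at each active block. Block $1$ is active almost surely. Let $v_k$ be the value of $\wt X$ at the end of the first block of segment $k$; the signal keeps this value for the rest of the segment. Choose $z_k$ so that
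$$\sqrt{v_k}\leq g_k\leq\sqrt{v_k}+(bL_k)^{-1/2}.$$

Segments with $L_k\geq2^p$ begin in distinct active cells of the grid of mesh $2^ph$. Hence Lemma \ref{lem clock}(c) and \eqref{scale} give
\begin{equation}\label{segments}
\E\sum_{k\leq N}(1+\log L_k)\leq C\sum_{p\geq0:\,2^p\leq J}\frac1{\omega(2^ph)}\leq Cb .
\end{equation}

\emph{The approximation error.} From $\log t\leq t-1$ we get $\KL(x\,\|\,y/\sum_ly_l)\leq\sum_l(x_l-y_l)^2/y_l$ for positive $y$. Also $(\gamma^2-v)^2/\gamma^2\leq4(\gamma-\sqrt v)^2$ when $\gamma\geq\sqrt v$. So $\KL(x_i\|f_i)\leq4K/(bL_k)$ after the first block of segment $k$, while on that first block
$$\KL(x_i\,\|\,f_i)\leq2\sum_l\frac{(x_{il}-v_{kl})^2}{v_{kl}+\delta}+32K\delta .$$
Suppose this is block $j$, and put $A_j=R(t_j)-R(t_{j-1})$. By reversibility and Lemma \ref{lem wf}(a), the sum over $l$ has mean at most $C(A_j+A_j^2/\delta)$ given $S$. By Lemma \ref{lem clock}(b) and \eqref{segments},
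$$\E\sum_i\KL(x_i\,\|\,f_i)\leq C\,\E N+Cb\sum_j\E A_j\leq Cb .$$

\emph{The code length.} For $k\geq2$ we have $\|z_k\|\leq\sqrt{L_k}\,(2\sqrt K+\sqrt b\,\|\sqrt{v_k}-\sqrt{v_{k-1}}\|)$, so
$$\log(1+\|z_k\|)\leq C+\log L_k+b\,\|\sqrt{v_k}-\sqrt{v_{k-1}}\|^2 .$$
The same holds for $k=1$ with $v_0=0$. For $k\geq2$, the difference $\sqrt{v_k}-\sqrt{v_{k-1}}$ is the increment of $\sqrt{\wt X}$ over the first block of segment $k$. By Lemma \ref{lem wf}(a), these squared increments have expected sum at most $CU(2)$. With \eqref{segments}, this gives $\E\log(1/w)\leq Cb$. Now \eqref{code} yields $I_n\leq Cb$.
\end{proof}

By Pinsker's inequality, we have also proved that
\begin{equation}\label{filter}
\sum_{i\leq n}\E\|x_i-\hat x_i\|^2\leq Cb .
\end{equation}

\begin{lem}\label{lem test}
For every $\varepsilon>0$ there are $q,c>0$ with the following property. For large $n$ there is a union $\Gamma=\Gamma(Y)$ of intervals with endpoints in $\{1/n,\ldots,1\}$ such that
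$$\Prb(R(\Gamma)\geq q)\geq1-\varepsilon,\qquad\Prb(R'(\Gamma)\geq q\mid Y)\leq e^{-cb},$$
where $R'$ is a copy of $R$ independent of $Y$.
\end{lem}

\begin{proof}
Let $\Lambda$ be a positive integer and $\eta>0$, both to be chosen. By \eqref{filter}, some residue class $i_0<i_1<\cdots$ of $\{1,\ldots,n\}$ modulo $\Lambda b$ satisfies $\sum_j\E\|x_{i_j}-\hat x_{i_j}\|^2\leq C/\Lambda$. Put
$$B_j=(i_j/n,i_{j+1}/n],\qquad a_j=x_{i_{j+1}}-x_{i_j},\qquad\hat a_j=\hat x_{i_{j+1}}-\hat x_{i_j}.$$
Then $\sum_j\E\|a_j-\hat a_j\|^2\leq C/\Lambda$, and $\sum_j\E\|\hat a_j\|^2\leq C$ by Lemma \ref{lem wf}(a). Call $j$ \emph{flagged} if $\|\hat a_j\|^2>\eta\delta$.

\emph{The true clock.} If $B_j$ is not active, then $a_j=0$. If $j$ is not flagged, then $\|a_j\|^2\leq2\eta\delta+2\|a_j-\hat a_j\|^2$. Lemma \ref{lem clock}(c) therefore gives
\begin{equation}\label{unflagged}
\E\sum_{j\text{ not flagged}}\|a_j\|^2\leq C(\eta+1/\Lambda),
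\end{equation}
with $C$ independent of $\eta$ and $\Lambda$. Given $S$, the points $R(i_j/n)$ form a deterministic partition of $[0,R(1)]$ whose mesh tends to zero. Hence, in probability,
$$\sum_j\|a_j\|^2\to\int_0^{R(1)}(1-\|X(u)\|^2)\dif u>0 .$$
Choose $q_0>0$ so that this limit exceeds $3q_0$ with probability at least $1-\varepsilon/5$. Then fix $\eta$ and $\Lambda$ so that the bound in \eqref{unflagged} is at most $q_0\varepsilon/5$. With probability at least $1-2\varepsilon/5-o(1)$,
$$q_0^2\leq\Big(\sum_{j\text{ flagged}}\|a_j\|^2\Big)^2\leq\sum_{j\text{ flagged}}R(B_j)\ \sum_{j:\,R(B_j)>0}\frac{\|a_j\|^4}{R(B_j)} .$$
The last sum has mean at most $CU(1)$ by Lemma \ref{lem wf}(a). The number of flagged indices has mean at most $Cb/\eta$. By Markov's inequality there are constants $q,C_2>0$ such that, with probability at least $1-\varepsilon$, at most $C_2b$ indices are flagged and $\sum_{j\text{ flagged}}R(B_j)\geq q$. Let $\Gamma$ be the union of the flagged intervals if there are at most $C_2b$ of them, and let it be empty otherwise.

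\emph{An independent clock.} Split the intervals of $\Gamma$, from left to right, into groups of at most $M$, using at most $C_2b/M+1$ groups. Each group has measure at most $M\Lambda h$, and $\omega(M\Lambda h)\leq C(M\Lambda)^{\alpha_2}\delta$. By Lemma \ref{lem clock}(e),
$$\Prb(R'(\Gamma)\geq q\mid Y)\leq2^{C_2b/M+1}\exp\{-cq(M\Lambda)^{-\alpha_2}b\}.$$
As $\alpha_2<1$, a sufficiently large fixed $M$ gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop info}, lower bound]
Take $\varepsilon=1/2$ in Lemma \ref{lem test}. The event $\{R(\Gamma)\geq q\}$ depends only on $(R_{1:n},Y)$. It has probability at least $1/2$ under their joint law, and at most $e^{-cb}$ under the product of their marginals. By data processing, $I(R_{1:n};Y)\geq cb/2-\log2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop approx}]
(i) Apply Lemma \ref{lem test} with $\varepsilon/2$. Given $Y$, the true clock has law $G_n^*(\cdot\mid Y)$. So the output gives $\Gamma$ mass less than $q$ with probability at most $\gamma+\varepsilon/2$. The probability that one of the first $N$ draws gives $\Gamma$ mass at least $q$ is at most $Ne^{-cb}$. Thus
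$$\Prb(T\leq N)\leq\gamma+\varepsilon/2+Ne^{-cb},$$
and we take $N=\lfloor e^{cb/2}\rfloor$.

(ii) Given $Y$, each $W(R^{(k)})$ has mean one. By Jensen's inequality, the density of the output with respect to $G_n^*(\cdot\mid Y)$ is
$$\E\Big[\frac N{W(r)+\sum_{k=2}^NW(R^{(k)})}\,\Big|\,Y\Big]\geq\frac N{W(r)+N}.$$
The error is therefore at most $\E[W/(W+N)]$, where $W=W(R_{1:n})$ is evaluated at the true clock. Now $\E\log W=I(R_{1:n};Y)\leq Cb$. Also $\E(\log W)^-\leq1$, because $\Prb(W\leq e^{-t})\leq e^{-t}$. Hence the error is at most
$$N^{-1/2}+\Prb(W>\sqrt N)\leq N^{-1/2}+\frac{2(Cb+1)}{\log N},$$
which proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop exact}]
\emph{Reduction to a likelihood bound.} Given $Y$, the event $\{T\geq k\}$ is independent of $R^{(k)}$. For an exact sampler and any measurable $B$,
$$G_n^*(B\mid Y)\leq\sum_k\Prb(T\geq k,\ R^{(k)}\in B\mid Y)=\E[T\mid Y]\,G_n(B).$$
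So $\E[T\mid Y]$ is at least the $G_n$-essential supremum of $W$.

Since $S$ has no drift and $0$ is in the support of $\pi$, every $S(u)$ with $u>0$ has support $[0,\infty)$ \cite[Theorem 24.10]{Sato99}. For $0<r_1<\dots<r_n$ and small $\eta$, the event that $S(r_i-\eta)<i/n<S(r_i+\eta)$ for all $i$ therefore has positive probability. Hence the support of $G_n$ contains every non-negative, non-decreasing sequence. As $W$ is continuous, $\E[T\mid Y]\geq\sup_rW(r)$.

Let $A$ be the set of indices observed during a longest interval of constancy of $R$ in $[0,1]$. Let $A_-$ and $A_+$ be the indices before and after it, and let $v$ be the first coordinate of $\wt X$ on it. Fix $\rho>0$ so that, for large $n$, we have $\#A\geq\rho n$ and $v\in[\rho,1-\rho]$ with probability at least $1-\varepsilon/2$. We work on this event.

Consider clocks with the same increments as $R$ inside $A_-$ and inside $A_+$. Cut $A$ into consecutive pieces, keep the clock constant on each piece, and let its increments at the cuts and at both ends of $A$ tend to infinity. By \eqref{tf}, $p_u(x,\cdot)\to\D_\theta$ in total variation, uniformly in $x$, so the likelihood factorises in the limit. For a word $y$, write $P(y\mid v)$ for its probability under i.i.d.\ sampling from $(v,1-v)$, and put
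$$\Theta(y)=\frac{\int P(y\mid v')\,\D_\theta(\dif v')}{P(y\mid v)} .$$
Let $W_\pm$ be the probability of the observed word $Y_{A_\pm}$ given $S$, divided by its probability given $(X,S)$. Then, for any choice of pieces,
\begin{equation}\label{factor}
\sup_rW(r)\geq W_-W_+\,\frac{P(Y\mid x)}{m(Y)}\prod_{\text{pieces }y}\Theta(y).
\end{equation}
We have $\E[-\log W_\pm]=I(X;Y_{A_\pm}\mid S)\leq I_n\leq Cb$ and $\E(\log W_\pm)^+\leq\E W_\pm\leq1$. Also $\Prb(m(Y)>nP(Y\mid x))\leq1/n$. Since $b=o(n)$, the factor in front of the product is at least $e^{-o(n)}$ with probability tending to one.

\emph{Choice of the pieces.} Every word $y$ of length $k$ satisfies
\begin{equation}\label{anyword}
\Theta(y)\geq c_\rho(k+1)^{-1/2}.
\end{equation}
Indeed, on $[\rho/2,1-\rho/2]$ the Beta density is bounded below, and the log-likelihood has second derivative at least $-4k/\rho^2$. It suffices to integrate over an interval of length $\rho(k+1)^{-1/2}/2$ adjacent to $v$, on the side where the first-order Taylor term is non-negative.

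Let $\ell$ be a large integer and $L=\lceil\frac34\log\ell/\log(1/v)\rceil$. Then $\rho\ell^{-3/4}\leq v^L\leq\ell^{-3/4}$ and $L\leq C_\rho\log\ell$. A run $y$ of $L$ symbols of the first type has
\begin{equation}\label{run}
\Theta(y)\geq cL^{-\theta_2}\ell^{3/4}.
\end{equation}
Mark off $N=\lfloor\#A/\ell\rfloor$ consecutive cells of length $\ell$ in $A$. Given $(X,S)$, each independently contains such a run with probability at least $1-(1-\rho\ell^{-3/4})^{\lfloor\ell/L\rfloor}$, which exceeds $3/4$ for large $\ell$. So, with probability tending to one, $N'\geq N/2$ cells contain a run.

Cut one run out of each of these cells. This leaves $N'+1$ other pieces, possibly empty, of average length at most $2\ell$. By \eqref{anyword}, \eqref{run} and the inequality of arithmetic and geometric means,
$$\prod_{\text{pieces }y}\Theta(y)\geq\big(cL^{-\theta_2}\ell^{3/4}\big)^{N'}\big(c_\rho(2\ell+1)^{-1/2}\big)^{N'+1}.$$
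Fix $\ell$, depending only on $\rho$ and $\theta$, so that the two brackets have product at least $2$. Since $N'\geq\lfloor\rho n/\ell\rfloor/2$, the claim follows from \eqref{factor}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop signal}]
By \eqref{filter} and Lemma \ref{lem wf}(a),
$$\E\int_0^1\|\wt X(t)-\hat x_{\lceil nt\rceil}\|^2\dif t\leq\frac{Cb+CU(1)}n\leq Ch .$$

For the lower bound, reveal $S$, all the values $X(j\delta)$, $j\geq0$, and all observations. This can only reduce the risk. Let $E_j$ be the event that
\begin{itemize}
\item $S(j\delta)\leq1/2$ and $S((j+1)\delta)-S(j\delta)\leq Mh$;
\item $S$ has a jump larger than $h$ in the middle third of $[j\delta,(j+1)\delta]$.
\end{itemize}
By Lemma \ref{lem clock}(a), such a jump occurs with probability at least $c$, while $\Prb(S(\delta)>Mh)\leq CM^{-\alpha_1}$. For every large fixed $M$ we thus have
\begin{equation}\label{count}
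\sum_j\Prb(E_j)\geq c\sum_j\Prb(S(j\delta)\leq1/2)\geq c\,b\,U(1/2).
\end{equation}

Condition on a path $S\in E_j$, and let $\sigma$ be the first such jump time. Put $a=X(j\delta)$ and $a'=X((j+1)\delta)$. By the Markov property, the conditional mean $\hat z$ of $X(\sigma)$ depends only on $a$, on $a'$, and on the observations with $R(i/n)\in(j\delta,(j+1)\delta]$. There are at most $2Mb$ of these.

Fix $\rho$ with $\D_\theta(\Delta^{2\rho})\geq1/2$, and condition also on $a\in\Delta^{2\rho}$. Let $E$ be the event that $\|X-a\|^2\leq M\delta$ throughout $[j\delta,(j+1)\delta]$. For large $M$, Lemma \ref{lem wf}(a) gives $\Prb(E^c)\leq1/4$. On $E$, the pair $(X(\sigma),a')$ has density at most $C\delta^{-d}$ by Lemma \ref{lem wf}(b).

Replace the observations by frozen ones with mean $a$, which are independent of this pair. For each value of the frozen observations, the set
$$\{(z,a'):\|a'-a\|^2\leq M\delta,\ \|z-\hat z(a')\|\leq\eta\sqrt\delta\}$$
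has volume at most $C\eta^d\delta^d$. Returning to the real observations by Lemma \ref{lem freeze},
$$\Prb\big(\|X(\sigma)-\hat z\|\leq\eta\sqrt\delta\ \big|\ S,a\big)\leq\tfrac14+C\eta^{d/2}\leq\tfrac12$$
for a small fixed $\eta$. Hence $\E[\|X(\sigma)-\hat z\|^2\mid S]\geq c\delta$ on $E_j$.

The signal equals $X(\sigma)$ on $(S(\sigma-),S(\sigma))\subset[0,1]$, an interval longer than $h$. These intervals are disjoint for different $j$. By \eqref{count}, the integrated risk is at least $c\,b\cdot h\cdot\delta=ch$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop clock}(i)]
Write $Q(\xi;\lambda)=\sup_t\Prb(t\leq\xi\leq t+\lambda)$. The Kolmogorov-Rogozin inequality \cite{Rog61} states that, for independent real variables $\xi_k$ and $0<\lambda\leq L$,
\begin{equation}\label{KR}
Q\Big(\sum_k\xi_k;L\Big)\leq\frac{CL}{\lambda}\Big(\sum_k\big(1-Q(\xi_k;\lambda)\big)\Big)^{-1/2},
\end{equation}
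with an absolute constant $C$.

\emph{Step 1: revealing more.} Let $\sigma_0=0$, and let $\sigma_1<\sigma_2<\cdots$ be the times at which $S$ jumps by more than $h$. Put
$$\tau_k=\sigma_k-\sigma_{k-1},\qquad D_k=S(\sigma_k-)-S(\sigma_{k-1}),\qquad a_k=X(\sigma_k).$$
The $\tau_k$ are independent exponentials with rate $\bar\pi(h)\asymp b$. Given $\tau_k$, the variable $D_k$ has the law of $S^h(\tau_k)$.

Cycle $k$ consists of the paths of $S$ and $X$ on $[\sigma_{k-1},\sigma_k]$ and of the observations made in $[S(\sigma_{k-1}),S(\sigma_k))$. Those made before $S(\sigma_k-)$ are called \emph{moving}; the others have mean $a_k$. Let $O_0=a_0$. Let $O_k$ record $D_k$, the jump of $S$ at $\sigma_k$, the state $a_k$ and the observations of cycle $k$. The sequence $O=(O_k)$ determines $Y$.

Given the earlier cycles, the law of cycle $k$ depends only on $(S(\sigma_{k-1}),a_{k-1})$, which is a function of $O_{0:k-1}$. Consequently the cycles are independent given $O$, and the conditional law of cycle $k$ depends only on $O_{0:k}$.

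\emph{Step 2: one cycle.} Fix $\rho>0$. We claim that there is $\eta>0$ such that, for every function $\hat\tau$ of $O_{0:k}$,
\begin{equation}\label{onecycle}
\Prb\big(|\tau_k-\hat\tau|\leq\eta\delta\mid O_{0:k-1}\big)\leq\tfrac12\qquad\text{on }\{a_{k-1}\in\Delta^{2\rho}\}.
\end{equation}
Condition on $O_{0:k-1}$, put $a=a_{k-1}$, and let
$$E=\Big\{\delta/M\leq\tau_k\leq M\delta,\quad D_k\leq Mh,\quad\sup_{[\sigma_{k-1},\sigma_k]}\|X-a\|^2\leq M\delta\Big\}.$$
We have $\E D_k\leq\E\tau_k\int_0^h\bar\pi\leq Ch$. With Lemma \ref{lem wf}(a), this gives $\Prb(E^c)\leq C/M\leq1/4$ for a large fixed $M$. The variables $D_k$ and $a_k$ are independent given $\tau_k$. By Lemmas \ref{lem clock}(d) and \ref{lem wf}(b), the density of $(\tau_k,D_k,a_k)$ on $E$ is at most $C\delta^{-1}h^{-1}\delta^{-d/2}$.

Replace the moving observations by frozen ones with mean $a$. Then $\hat\tau$ becomes a function of $(D_k,a_k)$ and of randomness independent of $(\tau_k,D_k,a_k)$. For each value of that randomness, the set
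$$\{(\tau,D,y):|\tau-\hat\tau(D,y)|\leq\eta\delta,\ 0\leq D\leq Mh,\ \|y-a\|^2\leq M\delta\}$$
has volume at most $C\eta\,\delta\,h\,\delta^{d/2}$. On $E$ there are at most $2Mb$ moving observations. By Lemma \ref{lem freeze}, the probability in \eqref{onecycle} is at most $1/4+C\sqrt\eta$, which proves the claim.

Let $Q_k$ be $Q(\tau_k;\eta\delta)$ computed conditionally on $O$. It is a function of $O_{0:k}$, bounded by $\sup_{t\in\mathbb Q}\Prb(|\tau_k-t|\leq\eta\delta\mid O_{0:k})$. Applying \eqref{onecycle} to measurable near-maximisers gives $\E[Q_k\mid O_{0:k-1}]\leq1/2$ on $\{a_{k-1}\in\Delta^{2\rho}\}$.

\emph{Step 3: many cycles.} Choose $\rho,u_0>0$ so that, with probability at least $1-\varepsilon/2$, the path $X$ stays in $\Delta^{2\rho}$ on $[0,u_0]$ and $S(u_0)\leq1$. Let $k_0=\lfloor\kappa b\rfloor$, with $\kappa>0$ so small that $\Prb(\sigma_{k_0}\leq u_0)\to1$. The martingale sum $\sum_{k\leq k_0}(Q_k-\E[Q_k\mid O_{0:k-1}])$ has variance at most $k_0$. Hence the $O$-measurable event
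$$\Big\{S(\sigma_{k_0})\leq1,\quad\sum_{k\leq k_0}(1-Q_k)\geq k_0/4\Big\}$$
has probability at least $1-\varepsilon/2-o(1)$.

On this event, $R(1)$ is $\tau_1+\dots+\tau_{k_0}$ plus a function of $O$ and of the later cycles. Adding an independent variable does not increase $Q$. So \eqref{KR}, applied given $O$, yields
$$\sup_t\Prb\big(|R(1)-t|\leq\gamma\sqrt\delta\mid O\big)\leq\frac{C\gamma\sqrt\delta}{\eta\delta\sqrt{k_0}}\leq\frac{C\gamma}{\eta\sqrt\kappa}.$$
Choose $\gamma$ so that this is at most $\varepsilon/2$. Every estimator is a function of $O$ and of independent randomness, so (i) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop clock}(ii)]
The process $1-X_l$ is a two-type WF diffusion with parameters $(|\theta|-\theta_l,\theta_l)$. By Feller's test it never hits $0$ when $|\theta|-\theta_l\geq1$. Hence the event
$$\Omega_\rho=\Big\{\max_lX_l(u)\leq1-\rho\ \text{ for all }u\leq R(1)\Big\}$$
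has probability tending to one as $\rho\downarrow0$.

Let $\phi\in C^2[0,1]$ satisfy $\phi''(y)=1/\max(1-y,\rho)$, and put $F(x)=\sum_l\phi(x_l)$. Then $\nabla F$ is bounded and Lipschitz. Moreover,
\begin{equation}\label{trace}
\sum_lx_l(1-x_l)\phi''(x_l)=1\qquad\text{if }\max_lx_l\leq1-\rho .
\end{equation}
Let $J=\lfloor n/b\rfloor$. Let $\bar Y_j$, $\bar x_j$ and $\mu_j$ be the averages of $Y_i$, $x_i$ and $\hat x_i$ over $(j-1)b<i\leq jb$, and put $H_j=\nabla F(\mu_j)$. Define
$$\widehat R=2\Big[F(\bar Y_J)-F(\bar Y_2)-\sum_{j=2}^{J-1}H_{j-1}\cdot(\bar Y_{j+1}-\bar Y_j)\Big].$$
We shall prove that
\begin{equation}\label{goal}
\E\big[\,|\widehat R-R(1)|\,1_{\Omega_\rho}\big]\leq C_\rho\sqrt\delta .
\end{equation}
This suffices. Indeed, $(R^*,Y)$ has the same law as $(R(1),Y)$, so
$$\Prb\big(|R^*-R(1)|>2M\sqrt\delta\big)\leq2\Prb(\Omega_\rho^c)+2C_\rho/M,$$
and we may choose first $\rho$ and then $M$.

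By Jensen's inequality and \eqref{filter}, $\sum_j\E\|\mu_j-\bar x_j\|^2\leq C$. For an offset $r\in\{1,\ldots,b\}$ put $s_j=t_{j-1}+r/n$. Lemma \ref{lem wf}(a) gives $\E\|\wt X(t)-\wt X(s)\|^2\leq C|U(t)-U(s)|$. It follows that, uniformly in $r$,
\begin{equation}\label{sums}
\sum_{j=2}^J\E\|\wt X(s_j)-\mu_{j-1}\|^2\leq C,\qquad\sum_{j=2}^J\E\|H_j-H_{j-1}\|^2\leq C .
\end{equation}

\emph{The discretisation error.} By It\^o's formula and \eqref{trace}, on $\Omega_\rho$,
\begin{align}
\tfrac12\big(R(s_J)-R(s_2)\big)={}&F(\wt X(s_J))-F(\wt X(s_2))\notag\\
&-\sum_{j=2}^{J-1}H_{j-1}\cdot\big(\wt X(s_{j+1})-\wt X(s_j)\big)-\mathcal E_r,\label{ito}
\end{align}
where
$$\mathcal E_r=\sum_{j=2}^{J-1}\int_{R(s_j)}^{R(s_{j+1})}\big(\nabla F(X(u))-H_{j-1}\big)\cdot\dif X(u).$$
The integrals are taken conditionally on $S$ and $(V_i)$. The integrand is then adapted, since $H_{j-1}$ depends on $X$ only up to time $R(t_{j-1})\leq R(s_j)$.

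Put $A_j=R(s_{j+1})-R(s_j)$. Both $\wt X(s_j)$ and $\mu_{j-1}$ are $\F_{s_j}$-measurable. By Lemmas \ref{lem wf}(a) and \ref{lem clock}(b), and by \eqref{sums},
\begin{align*}
\mathcal V&:=\E\sum_j\int_{R(s_j)}^{R(s_{j+1})}\|X(u)-\mu_{j-1}\|^2\dif u\\
&\leq C\sum_j\E A_j^2+2\sum_j\E\big[\|\wt X(s_j)-\mu_{j-1}\|^2A_j\big]\leq C\delta .
\end{align*}
The martingale part of $\mathcal E_r$ has second moment at most $C\mathcal V$. Its drift part has first absolute moment at most $C(U(1)\mathcal V)^{1/2}$. Thus $\E|\mathcal E_r|\leq C\sqrt\delta$.

\emph{The sampling error.} Averaging \eqref{ito} over $r$ turns the sum into $\sum_jH_{j-1}\cdot(\bar x_{j+1}-\bar x_j)$. With $\xi_j=\bar Y_j-\bar x_j$, the sum in $\widehat R$ differs from this by
$$H_{J-2}\cdot\xi_J-H_1\cdot\xi_2-\sum_{j=3}^{J-1}(H_{j-1}-H_{j-2})\cdot\xi_j .$$
Given $(X,S)$, the vector $\xi_j$ is centred, has second moment at most $\delta$, and is independent of the observations in earlier blocks. The terms of the last sum are therefore orthogonal. By \eqref{sums}, the whole expression has second moment at most $C\delta$.

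\emph{The end terms.} For $j=2$ and $j=J$ we have $\E\|\bar Y_j-\wt X(s_j)\|^2\leq C\delta$, so $\E|F(\bar Y_j)-F(\wt X(s_j))|\leq C\sqrt\delta$. Finally, $\E[R(s_2)+R(1)-R(s_J)]\leq C\delta$ by Lemma \ref{lem clock}(b). Combining these bounds proves \eqref{goal}.
\end{proof}

\end{document}
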